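# Sharp detection limits of the residual independence test in linear non-Gaussian directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological layers of a linear non-Gaussian directed acyclic graph (DAG) can be learned by regressing each node on all the others and testing whether the residual is independent of each regressor. Every edge makes the residual of the parent dependent on the child, but the known guarantees for this method assume a lower bound on the dependence. We determine how weak it can be, uniformly in the number of nodes. Let $\omega$ be the normalized strength of an edge, and $K$ the ratio of the child's variance to its noise variance. For sub-Gaussian noises, with the child's noise bounded away from Gaussian, the smallest possible distance covariance is
$$\omega^2\exp\big\{-\Theta\big(K+\sqrt{K\log(1/\omega)}\big)\big\},$$
and the best test needs $\omega^{-4}e^{\Theta(K)}$ observations. This is a sharp stability theorem of Darmois–Skitovitch type for arbitrarily many summands. The worst edges skip just one layer, whereas edges between adjacent layers obey a polynomial bound. Consequently, the assumed dependence gap can be derived from the model, and one round of tests determines all the layers.

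## 1 Introduction

Linear non-Gaussian DAGs are among the few causal models that can be identified exactly from observational data (Shimizu et al., 2006). The reason is the Darmois–Skitovitch theorem: two linear forms in independent variables cannot be independent if they share a non-Gaussian summand (Darmois, 1953; Skitovitch, 1953). Many learning methods apply this fact to regression residuals (Shimizu et al., 2011; Wang and Drton, 2020; Oh et al., 2025). In particular, Zhao, He and Wang (2021) test the residual $e_l$ of node $l$ against each other node $x_k$, and peel off the topological layers from the bottom. They need no faithfulness condition, but their Assumption 4 postulates that the relevant distance covariances are large enough.

It is natural to ask how small the dependence between $e_l$ and a child $x_k$ can be when the number of nodes diverges. Three lines of work bear on this question. The first quantifies the Darmois–Skitovitch theorem (Gabovich, 1981; Mahvari and Kramer, 2024), with bounds that depend on the number of summands and on the other coefficients. The second allows infinitely many summands under conditions on the coefficients (Ibragimov, 2013), but concerns exact independence. The third is ancestor regression (Schultheiss and Bühlmann, 2023), which uses the fact that $e_l$ is independent of every non-descendant of $l$. Its signal is a conditional mean and may vanish along an edge. To our knowledge, the sharp order of the dependence is not known.

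In this paper, we show that the answer depends on whether the edge skips a layer. Between adjacent layers, $e_l$ and $x_k$ share only two noises, and classical differencing gives a polynomial bound (Theorem 1). Otherwise they may share arbitrarily many noises, whose effects can nearly cancel.

The main contribution is to measure this cancellation. Theorem 2 bounds the dependence from below by counting complex zeros of moment generating functions. Theorem 3 shows that each term of the bound is attained by a DAG with three layers. Theorem 4 gives the optimal sample size among all tests.

Section 2 fixes the notation. Section 3 treats adjacent layers and gives an example of a nearly invisible edge. Section 4 contains the sharp bounds, Section 5 the statistical guarantee, and Section 6 a short discussion. The proofs are in the Appendix.

## 2 Preambles

Let $\mathcal G$ be a DAG on $p$ nodes, and let
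$$x_k=\sum_{j\in \mathrm{pa}_k}\beta_{kj}x_j+\epsilon_k,\qquad k=1,\dots,p,$$
where $\beta_{kj}\neq0$ and the noises are independent, centered, continuous and non-Gaussian, with variances $\sigma_k^2$. The layer $\mathcal A_t$ consists of the nodes whose longest directed path to a leaf has length $t$. Put $\mathcal S_t=\bigcup_{s\ge t}\mathcal A_s$.

Let $\Theta$ be the precision matrix. The least squares residual of $x_l$ on all other nodes is $e_l=(\Theta x)_l/\Theta_{ll}$. It has variance $1/\Theta_{ll}$ and satisfies
$$\Theta_{ll}\,e_l=\frac{\epsilon_l}{\sigma_l^2}-\sum_{j\in\mathrm{ch}_l}\beta_{jl}\frac{\epsilon_j}{\sigma_j^2}.\tag{1}$$
The residual computed within $\mathcal S_t$ is denoted by $e_{l,\mathcal S_t}$.

Covariances of complex variables are taken without conjugation. The distance covariance (Székely et al., 2007) is given by
$$\mathrm{dcov}^2(U,V)=\iint\frac{|\mathrm{Cov}(e^{isU},e^{itV})|^2}{\pi^2s^2t^2}\,ds\,dt=4\iint F(u,v)^2\,du\,dv,\tag{2}$$
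where $F(u,v)=\mathrm{Cov}(1_{U\le u},1_{V\le v})$. The second equality is Plancherel's identity.

A bar denotes standardization to mean zero and variance one. We study $D_{lk}=\mathrm{dcov}(\bar x_k,\bar e_l)$, and describe an edge $l\to k$ by three scale-free numbers:
$$\omega_{lk}=\frac{|\beta_{kl}|}{\sigma_k\sqrt{\Theta_{ll}}}<1,\qquad K_k=\frac{\mathrm{Var}(x_k)}{\sigma_k^2}\ge1,\qquad H_l=\sigma_l^2\Theta_{ll}\ge1 .$$
Thus $\bar\epsilon_k$ has coefficient $K_k^{-1/2}$ in $\bar x_k$ and coefficient $\pm\omega_{lk}$ in $\bar e_l$.

A variable $\xi$ is *$\gamma$-sub-Gaussian* if $Ee^{s\bar\xi}\le e^{\gamma^2s^2/2}$ for all real $s$. We write $\xi\in\mathcal P(\gamma,\nu)$ if, in addition, the Kolmogorov distance from $\bar\xi$ to $N(0,1)$ is at least $\nu>0$. Positive constants $c,C$ depend at most on $\gamma$ and $\nu$, and may change from line to line.

Finally, let $\psi(w)=\log Ee^{iw\bar\xi}$ for $|w|\le1$, and let $\Delta_u$ be the forward difference with step $u$. For $0<h\le1/12$, define
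$$g_h(\xi)=\sup_{0<u\le h}\|\Delta_u^3\psi\|_{L^2[-h,h]}.$$
If $g_h(\xi)=0$, then $\psi$ is quadratic near zero, so $\xi$ is Gaussian.

**Lemma 1.** *There are $R_0\ge1$ and $r>0$, depending only on $\gamma$ and $\nu$, such that for every $\xi\in\mathcal P(\gamma,\nu)$ the function $Ee^{z\bar\xi}$ has a complex zero with $|z|<R_0$, and $g_h(\xi)\ge ch^{r}$.*

## 3 Residual dependence and topological layers

### 3.1 Edges between adjacent layers

An edge between adjacent layers is the only directed path joining its endpoints. This is the only property needed in the next result, which requires no moments beyond the variance.

**Theorem 1.** *Suppose that the edge $l\to k$ is the only directed path from $l$ to $k$, and let $h=1/(12\sqrt{K_k})$. Then, with an absolute constant $c$,*
$$D_{lk}\ge c\,g_h(\epsilon_k)\min\{\omega_{lk},H_l^{-1}\}.$$

Both terms of the minimum are needed. Appendix A.4 gives a two-node graph with $D_{lk}\asymp\omega_{lk}$, and a hub graph with $\omega_{lk}=p^{-1/2}$ and $D_{lk}\asymp H_l^{-1}=p^{-1}$.

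**Corollary 1.** *Suppose that all noises lie in $\mathcal P(\gamma,\nu)$, and that every edge between adjacent layers has $\omega_{lk}\ge\omega$, $K_k\le K$ and $H_l\le H$. Then the following hold with $\rho=cK^{-r/2}\min\{\omega,H^{-1}\}$.*

*(a) For every $t$ and every $l\in\mathcal S_t\setminus\mathcal A_t$,*
$$\max_{k\in\mathcal S_t\setminus\{l\}}\mathrm{dcov}^2(e_{l,\mathcal S_t},x_k)\ge H^{-1/2}\rho^2\min_j\sigma_j^2 .$$

*(b) If $|\widehat D_{lk}-D_{lk}|<\rho/2$ for all $l\ne k$, then the graph with edges $\{l\to k:\widehat D_{lk}>\rho/2\}$ is acyclic and has the same layers as $\mathcal G$.*

Part (a) turns Assumption 4 of Zhao et al. (2021) into an explicit condition on the sample size. Part (b) shows that the statistics from the first round of their algorithm already determine every layer. Ordering all nodes in one pass is the idea of Schultheiss and Bühlmann (2023); the addition here is a guaranteed margin.

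### 3.2 An illustrative example

The picture changes once an edge skips a layer. Take independent centered variables $\xi_0,\xi_1,\xi_1',\dots,\xi_m,\xi_m'$. Let $\xi_0$ have variance one, and let $\xi_j$ and $\xi_j'$ have a common law with variance $v_j$. Given $b_1,\dots,b_m>0$, define a DAG on $2m+1$ nodes by
$$\begin{gathered}x_l=\xi_0,\qquad y_j=b_jv_jx_l+\xi_j\ \ (j\ge2),\qquad y_j'=-b_jv_jx_l+\xi_j'\ \ (j\ge1),\\ x_k=b_1v_1x_l+\sum_{j\ge2}y_j+\sum_{j\ge1}y_j'+\xi_1 .\end{gathered}\tag{3}$$
It has three layers, and $l\to k$ skips the middle one. Put
$$X=\sum_j(\xi_j+\xi_j'),\qquad W=\sum_jb_j(\xi_j-\xi_j').$$
By (1),
$$x_k=X,\qquad \Theta_{ll}e_l=\xi_0-W,\qquad K_k=\frac{2\sum_jv_j}{v_1},\qquad \omega_{lk}^2=\frac{b_1^2v_1}{1+2\sum_jb_j^2v_j}.\tag{4}$$

Let $\phi$ be the standard normal density, and let $\zeta_\theta$ have density proportional to $\phi(x)\{1+\frac12\cos(x+\theta)\}$. Periodic perturbations of this kind are studied by Bobkov et al. (2024). With $\delta=e^{-1/2}/2$,
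$$Ee^{z\zeta_\theta}=e^{z^2/2}\,\frac{1+\delta\cos(z+\theta)}{1+\delta\cos\theta}.$$
These densities lie between $\phi/3$ and $3\phi$, so their variances lie in $[1/3,3]$. None is Gaussian. By compactness in $\theta$, they all belong to $\mathcal P(\gamma_0,\nu_0)$ for some absolute constants $\gamma_0,\nu_0$.

Now let $m$ be odd, $b_j=b$, $\xi_0\sim\bar\zeta_0$, and let $\xi_j$ be a centered copy of $\zeta_{2\pi j/m}$. Write $\delta=2q/(1+q^2)$ with $0<q<1/2$. Then $q\sqrt e=(1+q^2)/4<1/3$, and
$$(1+q^2)(1+\delta\cos w)=(1+qe^{iw})(1+qe^{-iw}).$$
Multiplying over the $m$-th roots of unity shows that the sum of the uncentered variables has moment generating function
$$e^{mz^2/2}\,\frac{1+\eta\cos mz}{1+\eta},\qquad \eta=\frac{2q^m}{1+q^{2m}}.$$
This function is even, so centering leaves the sum unchanged. Hence the density of $\sum_{j\ge1}\xi_j$ with respect to $N(0,m)$ is
$$\frac{1+\eta e^{m/2}\cos x}{1+\eta}=1+O(3^{-m}).$$
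The sum and difference of two independent $N(0,m)$ variables are independent. Therefore
$$(X,W)\text{ has density }1+O(3^{-m})\text{, uniformly, with respect to }N(0,2m)\otimes N(0,2mb^2).\tag{5}$$

For $b=1$, all coefficients have absolute value in $[1/3,3]$, and all noises are uniformly non-Gaussian. Yet $(x_k,e_l)$ is within $O(3^{-p/2})$ in total variation of an independent pair. The paths from $l$ to $k$ cancel in (3), but a small enough perturbation of the coefficients removes the cancellation and preserves this bound. The example exploits the instability of Cramér's decomposition theorem, which is classical (Maloshevskii, 1968).

## 4 Sharp bounds for arbitrary edges

Let $\xi_1,\dots,\xi_p$ be independent, standardized and $\gamma$-sub-Gaussian. Let $U=\sum_ja_j\xi_j$ and $V=\sum_jb_j\xi_j$, where $\sum_ja_j^2=\sum_jb_j^2=1$. Define the entire functions
$$f(z)=Ee^{zU},\qquad f_1(z)=\mathrm{Cov}(e^{zU},V),\qquad f_2(z)=\mathrm{Cov}(e^{zU},V^2).$$
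Let $Z_j(R)$ be the number of zeros of $M_j(z)=Ee^{z\xi_j}$ in $|z|<R$, counted with multiplicity.

**Lemma 2.** *If $f$ has no zero on $|z|=R$, then*
$$\sum_{j:a_j\ne0}\frac{b_j^2}{a_j^2}\,Z_j(|a_j|R)=\frac1{2\pi i}\oint_{|z|=R}z\Big\{\frac{f_1(z)^2}{f(z)^2}-\frac{f_2(z)}{f(z)}\Big\}dz .$$

The right side vanishes under independence. Every term on the left is nonnegative, so further summands cannot cancel the contribution of a given one. The second derivative behind this identity goes back to Laha (1957), and the use of positive weights to Linnik's $\alpha$-decompositions (Linnik and Ostrovskii, 1977).

For $K\ge1$ and $0<\omega\le1$, put
$$\Psi=K+\sqrt{K\log(1/\omega)},\qquad R_*=2R_0\sqrt K,\qquad \mu=\max_{i=1,2}\ \sup_{|z|\le R_*}|f_i(z)|.$$

**Theorem 2 (Lower bound).** *Suppose that $\xi_1\in\mathcal P(\gamma,\nu)$, $|a_1|\ge K^{-1/2}$ and $|b_1|\ge\omega$. Then*
$$\mu\ge\omega^2e^{-CK}\qquad\text{and}\qquad \mathrm{dcov}(U,V)\ge\omega^2e^{-C\Psi}.$$

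The constants depend neither on $p$ nor on the remaining coefficients.

Let $\mathcal M(\omega,K)$ be the class of linear non-Gaussian DAGs, of any size, with $\gamma$-sub-Gaussian noises and a marked edge $l\to k$ such that
$$\epsilon_k\in\mathcal P(\gamma,\nu),\qquad \omega_{lk}\ge\omega,\qquad K_k\le K.$$
Theorem 2 applies to each member with $U=\bar x_k$ and $V=\bar e_l$. The next result shows that it is sharp.

**Theorem 3 (Worst-case distance covariance).** *There are absolute constants $\gamma_0,\nu_0,K_0$ such that, for $\gamma\ge\gamma_0$, $\nu\le\nu_0$, $K\ge K_0$ and $0<\omega\le1/(2\sqrt K)$,*
$$\omega^2e^{-C\Psi}\le\inf_{\mathcal M(\omega,K)}D_{lk}\le\omega^2e^{-c\Psi}.$$
*The upper bound is attained by DAGs with three layers.*

With $K$ and $H_l$ bounded, a weak edge between adjacent layers has dependence at least of order $\omega$. An edge that skips a layer can have dependence $\omega^{2+o(1)}$, and the $o(1)$ cannot be dropped. Skipping a layer also changes the cost in $K$ from polynomial to exponential.

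## 5 Statistical guarantees

Suppose that $n$ independent copies of $(\bar x_k,\bar e_l)$ are observed. The null hypothesis is that the two coordinates are independent, standardized and $\gamma$-sub-Gaussian. The alternative is that they come from the marked edge of a member of $\mathcal M(\omega,K)$. Let $n^*(\omega,K)$ be the smallest $n$ for which some test has both worst-case error probabilities at most $1/4$.

**Theorem 4 (Optimal sample size).** *Under the conditions of Theorem 3,*
$$\omega^{-4}e^{cK}\le n^*(\omega,K)\le\omega^{-4}e^{CK}.$$
*The upper bound is attained by thresholding the sample version of $\mu$.*

Thus every test pays the factor $e^{\Theta(K)}$, whereas the second term of $\Psi$ comes from the choice of distance covariance. An optimal test needs only the residual and its square, each correlated with exponentials of the node.

## 6 Discussion

The residual test detects every edge in the population, but it can need exponentially many observations for an edge that skips a layer. The layers themselves are determined by the other edges, for which the margin is polynomial. This gives a quantitative reason to use the tests for the layers and regression for the parents, as Zhao et al. (2021) do.

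Theorem 4 treats the residual as known and concerns tests based on the pair alone, so it is not a lower bound for learning the DAG from all nodes. The construction for the second term of $\Psi$ gives two intermediate nodes nearly Gaussian noises. We have not determined whether that term persists when every noise lies in $\mathcal P(\gamma,\nu)$. The factor $\omega^2e^{-cK}$ and Theorem 4 do persist in that smaller class.

## Appendix

### A.1 Proof of Lemma 1

Any sequence of standardized laws in $\mathcal P(\gamma,\nu)$ has a weakly convergent subsequence whose moment generating functions converge locally uniformly on $\mathbb C$. The limit is standardized and $\gamma$-sub-Gaussian. It is not $N(0,1)$, because weak convergence to a continuous law implies convergence in Kolmogorov distance.

If no $R_0$ existed, Hurwitz's theorem would give a limit whose moment generating function has no zeros. This function has order at most two, so Hadamard's theorem would make the limit normal, a contradiction.

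The same compactness gives $r_0$ such that the cumulants satisfy $\max_{3\le j\le r_0}|\kappa_j|\ge c$ throughout the class. Otherwise some limit would have no nonzero cumulant beyond the second.

The function $\psi$ is analytic and uniformly bounded on a fixed disc. For small $h$ and $|w|\le4$, $\psi(hw)$ therefore equals its Taylor polynomial of degree $r_0$ up to $O(h^{r_0+1})$. The map $P\mapsto\sup_{0<u\le1}\|\Delta_u^3P\|_{L^2[-1,1]}$ is a norm on polynomials of degree at most $r_0$ modulo quadratics. Hence
$$g_h\ge h^{1/2}(ch^{r_0}-Ch^{r_0+1})$$
for small $h$. Since $g_h$ is nondecreasing in $h$, we may take $r=r_0+1/2$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Rescale the nodes so that all $\sigma_j=1$, and drop the subscripts from $\beta_{kl},\omega_{lk},H_l,K_k$. Then $\omega=|\beta|/\sqrt H$. No other child of $l$ is an ancestor of $k$, so (1) gives
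$$\sqrt H\,\bar e_l=\epsilon_l-\beta\epsilon_k+Y',\qquad x_k=\beta\epsilon_l+\epsilon_k+X',$$
with $\epsilon_l,\epsilon_k,Y',X'$ independent.

Let $\Phi(s,t)$ be the characteristic function of this uncorrelated pair. Let $\mathcal R$ be the rectangle $|s|\le1/(2\sqrt H)$, $|t|\le1/(2\sqrt K)=6h$. On $\mathcal R$, both $\Phi(s,t)$ and $\Phi(s,0)\Phi(0,t)$ are within $1/4$ of one. The logarithm $\Lambda$ of their ratio is thus at most twice their difference in modulus. By (2) and a change of variables,
$$\iint_{\mathcal R}|\Lambda|^2\le CD_{lk}^2/\sqrt{HK}.\tag{6}$$
Let $\psi_l,\psi_k$ be the log characteristic functions of the two noises. By independence,
$$\Lambda(s,t)=\psi_l(s+\beta t)+\psi_k(t-\beta s)+\Lambda_1(s)+\Lambda_2(t)$$
for some functions $\Lambda_1,\Lambda_2$.

Fix $0<u\le h$, and put $n_1=\lceil1/\omega\rceil$ and $n_2=\lceil|\beta|\sqrt H\rceil$. Take successive differences of $\Lambda$ along the vectors
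$$\Big(-\frac{u}{n_1\beta},0\Big),\qquad(0,u),\qquad\frac{u}{n_2(1+\beta^2)}(-\beta,1).$$
They remove $\Lambda_2$, $\Lambda_1$ and $\psi_l$, respectively. What remains is $\Gamma(t-\beta s)$, where $\Gamma=\Delta_{u/n_1}\Delta_u\Delta_{u/n_2}\psi_k$.

Each vector has first coordinate at most $h/\sqrt H$ in modulus. If $|s|\le h/\sqrt H$ and $t-\beta s\in[-h,3h]$, all eight points involved lie in $\mathcal R$. Integrating over these $(s,t)$ gives
$$\frac{2h}{\sqrt H}\,\|\Gamma\|^2_{L^2[-h,3h]}\le64\iint_{\mathcal R}|\Lambda|^2 ,$$
so $\|\Gamma\|_{L^2[-h,3h]}\le CD_{lk}$ by (6). Finally,
$$\Delta_u^3\psi_k(w)=\sum_{i=0}^{n_1-1}\sum_{j=0}^{n_2-1}\Gamma\Big(w+\frac{iu}{n_1}+\frac{ju}{n_2}\Big),$$
and $n_1n_2\le2/\omega+2H$. Hence $g_h(\epsilon_k)\le C(\omega^{-1}+H)D_{lk}$, with $C$ absolute. ∎

**Proof of Corollary 1.** Every node outside $\mathcal A_0$ has a child in the next lower layer. For that edge, $D_{lk}\ge\rho$ by Theorem 1 and Lemma 1.

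The set $\mathcal S_t$ contains all ancestors of its members. Restricting the model to it preserves $K_k$, cannot increase $H_l$, and cannot decrease $\omega_{lk}$. Part (a) now follows from the scaling rule $\mathrm{dcov}^2(aU,bV)=|ab|\,\mathrm{dcov}^2(U,V)$.

If $k\neq l$ is not a descendant of $l$, then $e_l$ and $x_k$ share no noise, so $D_{lk}=0$. Every edge of the graph in (b) therefore points to a strictly lower layer of $\mathcal G$. That graph also contains all edges of $\mathcal G$ between adjacent layers. Its longest path from a node of $\mathcal A_t$ thus has length exactly $t$. ∎

### A.3 Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Differentiate $\log Ee^{zU+tV}=\sum_j\log M_j(a_jz+b_jt)$ twice in $t$ at zero. This gives
$$1+\frac{f_2}{f}-\frac{f_1^2}{f^2}=\sum_jb_j^2\Big(\frac{M_j'}{M_j}\Big)'(a_jz),$$
first near the origin and then as an identity of meromorphic functions. At a zero $w_0$ of $M_j$ of multiplicity $d$, the principal part of $(M_j'/M_j)'(w)$ is $-d(w-w_0)^{-2}$. For $a_j\ne0$, the function $z\,(M_j'/M_j)'(a_jz)$ therefore has residue $-d/a_j^2$ at $w_0/a_j$. Terms with $a_j=0$ are constant. The residue theorem completes the proof. ∎

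**Proof of Theorem 2.** We use Cartan's minimum modulus estimate (Levin, 1996, Lecture 11). It states that if $f$ is entire and $f(0)=1$, then for every $S>0$,
$$\log|f(z)|\ge-C\log\max_{|w|=2eS}|f(w)|$$
on $|z|\le S$, outside discs whose radii sum to at most $S/8$. Here $C$ is absolute.

Apply it with $S=R_*$, noting that $|f(z)|\le e^{\gamma^2|z|^2/2}$. The exceptional discs have total diameter at most $R_*/4$. Hence $|f|\ge e^{-CK}$ on some circle of radius $R\in[R_*/2,R_*]$.

Since $|a_1|R\ge R_0$, Lemma 1 gives $Z_1(|a_1|R)\ge1$. Lemma 2 then yields
$$\omega^2\le b_1^2/a_1^2\le e^{CK}(\mu+\mu^2).$$
Sub-Gaussianity gives $\mu\le e^{CK}$, and the first claim follows.

For the second claim, Hoeffding's covariance identity gives
$$f_1(z)=z\iint e^{zu}F(u,v)\,du\,dv,\qquad f_2(z)=2z\iint ve^{zu}F(u,v)\,du\,dv .$$
The covariance of two indicators is bounded in modulus by the probability of either event and of either complement. Thus $|F(u,v)|\le e^{-(u^2+v^2)/(4\gamma^2)}$.

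Split the integrals at the circle of radius $L\ge1$. Inside, use the Cauchy–Schwarz inequality and (2). Outside, use $R_*|u|\le2\gamma^2R_*^2+u^2/(8\gamma^2)$. We obtain
$$\mu\le e^{C\sqrt K L}\,\mathrm{dcov}(U,V)+e^{CK-L^2/(16\gamma^2)} .$$
Take $L$ to be a large constant multiple of $\sqrt K+\sqrt{\log(1/\omega)}$. By the first claim, the last term is then at most $\mu/2$. Since $\sqrt KL\le C\Psi$, the second claim follows. ∎

### A.4 Two simple examples

We first record a bound that will be used repeatedly. Suppose that $(X,W)$ and $(X,-W)$ have the same law, and that $\xi_0$ is independent of them with $|Ee^{it\xi_0}|\le e^{-t^2/12}$. Then
$$\mathrm{Cov}(e^{isX},e^{it(\xi_0-W)})=Ee^{it\xi_0}\cdot\mathrm{Cov}(e^{isX},\cos tW).$$
By (2), it follows that $\mathrm{dcov}(X,\xi_0-W)\le C\varepsilon$ whenever
$$|\mathrm{Cov}(e^{isX},\cos tW)|\le\varepsilon\min(1,|s|)\,(t^2+t^4)\quad\text{for all }s,t.\tag{7}$$

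The characteristic function of $\zeta_0$ is $e^{-u^2/2}(1+\delta\cosh u)/(1+\delta)$. Its logarithm has second derivative $-1+\ell(u)$, where
$$\ell(u)=\frac{\delta(\delta+\cosh u)}{(1+\delta\cosh u)^2}\le\frac12 .$$
The characteristic function $\varphi$ of $\bar\zeta_0$ therefore satisfies $0<\varphi(u)\le e^{-u^2/4}$.

For the hub graph, let $x_1=\epsilon_1$ and $x_k=x_1+\epsilon_k$ for $2\le k\le p$, with $p\ge3$ and all noises distributed as $\bar\zeta_0$. Then $H_1=p$ and $K_k=2$. Take
$$X=\epsilon_1+\epsilon_k,\qquad W=\frac{\epsilon_k-\epsilon_1}{\sqrt p},\qquad \xi_0=-\frac1{\sqrt p}\sum_{j\ne1,k}\epsilon_j.$$
The Cauchy–Schwarz inequality gives (7) with $\varepsilon=C/p$, so $D_{1k}\le C/p$.

For two nodes with the same noises and coefficient $|\beta|\le1$, the covariance in (2) is, up to scaling,
$$\varphi(s+\beta t)\varphi(t-\beta s)-\varphi(s)\varphi(\beta s)\varphi(t)\varphi(\beta t).$$
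It vanishes at $\beta=0$. Its derivative in $\beta$ vanishes on both axes and stays bounded in the Schwartz space. Hence $D_{12}\le C|\beta|$. In both examples, Theorem 1 gives the matching lower bound.

### A.5 Proof of Theorem 3

The lower bound is Theorem 2. For the upper bound we use the DAG (3) with $\xi_0\sim\bar\zeta_0$. Exchanging every $\xi_j$ with $\xi_j'$ shows that $(X,W)$ and $(X,-W)$ have the same law. In both cases below, $X$ and $\xi_0-W$ have variances bounded away from zero, so (7) implies $D_{lk}\le C\varepsilon$. All constants in this proof are absolute, and $K_0$ is taken large.

**Case 1: $\log(1/\omega)\le K$.** Use the example of Section 3.2, with $m$ the largest odd integer at most $K/18$, and $b=3\omega$. Then $2mb^2\le1/4$. By (4), $K_k\le18m\le K$ and
$$\omega_{lk}^2\ge\frac{b^2}{3(1+6mb^2)}\ge\omega^2.$$

Let $E_0$ denote expectation under the product law in (5). Apply (5) to each expectation in the covariance of $e^{isX}-1$ and $\cos tW-1$. This gives
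$$|\mathrm{Cov}(e^{isX},\cos tW)|\le C3^{-m}\,E_0|e^{isX}-1|\;E_0|\cos tW-1| .$$
Thus (7) holds with $\varepsilon=C3^{-m}m^{3/2}b^2$, and $D_{lk}\le\omega^2e^{-cK}$. This suffices because $\Psi\le2K$.

**Case 2: $\log(1/\omega)>K$.** Take $m=2$. We design the second pair of noises to cancel the term of order $t^2$ produced by the first. Put
$$a^2=14/K,\qquad b=2\omega,\qquad L^2=\tfrac1{11}\log(1/b),\qquad J=L/a,\qquad\tau=e^{-10L^2}.$$
Let $\xi_1\sim a\zeta_0$, $b_1=b/a$ and $b_2=b/\sqrt\tau=e^{-6L^2}$.

*Step 1: the law of $\xi_2$.* The even function $\ell$ is analytic and decays exponentially in the strip $|\mathrm{Im}\,u|\le1$. Shifting the contour in the Fourier inversion formula gives
$$\ell(u)=\int\cos(ux)\,w(x)\,dx,\qquad w\text{ real},\quad|w(x)|\le Ce^{-|x|}.$$
Let $\ell_J$ be the same integral over $|x|\le J$. Then $\|\ell-\ell_J\|_{C^1(\mathbb R)}\le Ce^{-J/2}$. Define
$$Q(y)=\int_{-J}^{J}\frac{1-e^{-a^2x^2/2}\cosh(axy)}{a^2x^2}\,w(x)\,dx,\qquad P(s)=\int_{-J}^{J}\frac{1-\cos(axs)}{a^2x^2}\,w(x)\,dx .$$
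Writing $G(s)=e^{-s^2/2}$, we have
$$\int e^{isy}Q(y)\phi(y)\,dy=G(s)P(s),\qquad P(0)=0,\qquad P''(s)=\ell_J(as).$$
The fraction in the definition of $Q$ is bounded by $\frac12+\cosh y$ when $|ax|\le1$. Otherwise its $L^8(\phi)$ norm is at most $1+e^{7a^2x^2/2}$. Hence $\|Q\|_{L^8(\phi)}\le Ce^{4L^2}$.

Let $\xi_2$ have density proportional to $\phi\,(1-\tau Q/2)^2$. The normalizing constant is $1+O(\tau^2e^{8L^2})$. This law is symmetric, and its density relative to $\phi$ is $1+O(e^{-6L^2})$ in $L^2(\phi)$. So $v_2\in[1/2,2]$, and the Cauchy–Schwarz inequality gives $Ee^{\xi_2^2/8}\le C$. After enlarging $\gamma_0$, the variable $\xi_2$ is therefore $\gamma_0$-sub-Gaussian.

It is also non-Gaussian. The relative density is entire of exponential type, so it could equal $Ce^{\alpha y^2}$ only if $Q$ were constant. That would force $P\equiv0$, whereas $P''(0)=\ell_J(0)>0$.

By (4), $K_k\le2+12/a^2\le K$ and $\omega_{lk}\ge b/2=\omega$. The DAG thus belongs to $\mathcal M(\omega,K)$.

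*Step 2: the cancellation.* Let $\varphi_j$ be the characteristic function of $\xi_j$, and put
$$T_j(s)=E\big[(\xi_j-\xi_j')^2e^{is(\xi_j+\xi_j')}\big]=-2\{\varphi_j\varphi_j''-(\varphi_j')^2\}.$$
By the definition of $\ell$,
$$T_1(s)=2a^2\varphi_1(s)^2\{1-\ell(as)\}.$$
Expanding the square in the density of $\xi_2$ gives
$$\varphi_2=G-\tau GP+O(\tau^2e^{8L^2})\ \text{ in }C^3(\mathbb R),\qquad \|GP\|_{C^3}\le Ce^{4L^2}.$$
The quadratic map $\mathcal Q(\varphi)=\varphi\varphi''-(\varphi')^2+\varphi^2$ satisfies
$$\mathcal Q(G-\tau GP)=-\tau G^2P''+\tau^2\mathcal Q(GP).$$
Moreover, $P''$ is bounded in $C^1$, and $\|G^2-\varphi_2^2\|_{C^1}\le C\tau e^{4L^2}$. Since $T_2=2\varphi_2^2-2\mathcal Q(\varphi_2)$, we obtain
$$T_2(s)=2\varphi_2(s)^2\{1+\tau\ell_J(as)\}+O(\tau e^{-2L^2})\quad\text{in }C^1(\mathbb R).$$

The cross term of $W^2$ contributes nothing to $E[W^2e^{isX}]$, by exchanging $\xi_1$ and $\xi_1'$. Write $\varphi_X=\varphi_1^2\varphi_2^2$, and recall that $a^2b_1^2=\tau b_2^2=b^2$. Then
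$$E[W^2e^{isX}]=b_1^2T_1\varphi_2^2+b_2^2T_2\varphi_1^2=2(b^2+b_2^2)\varphi_X(s)+\mathcal E(s),$$
where
$$\|\mathcal E\|_{C^1}\le C\varepsilon_0,\qquad \varepsilon_0=b^2(e^{-J/2}+e^{-2L^2}).$$
It follows that
$$|\mathrm{Cov}(e^{isX},W^2)|=|\mathcal E(s)-\mathcal E(0)\varphi_X(s)|\le C\varepsilon_0\min(1,|s|).$$

*Step 3: the remainder.* We have $|\cos tW-1+t^2W^2/2|\le t^4W^4/24$, and
$$(EW^8)^{1/2}\le Cb_2^4=Cb^2e^{-2L^2}.$$
By the Cauchy–Schwarz inequality, the covariance of this remainder with $e^{isX}$ is at most $C\varepsilon_0\min(1,|s|)t^4$ in modulus. Thus (7) holds with $\varepsilon=C\varepsilon_0$. In the present case both $J$ and $L^2$ are at least $c\Psi$, so $D_{lk}\le\omega^2e^{-c\Psi}$. ∎

### A.6 Proof of Theorem 4

**Upper bound.** Let $\hat f_i$ be the sample covariance corresponding to $f_i$, and define $\hat\mu$ accordingly. Under either hypothesis, sub-Gaussian moment bounds give
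$$E|\hat f_i(z)-f_i(z)|\le e^{CK}n^{-1/2}\quad\text{for }|z|=2R_*.$$
By Cauchy's formula, the supremum of an entire function on $|z|\le R_*$ is at most twice its mean modulus on $|z|=2R_*$. Hence $E|\hat\mu-\mu|\le e^{CK}n^{-1/2}$.

Under the null, $\mu=0$. Under the alternative, $\mu\ge\omega^2e^{-CK}$ by Theorem 2. Reject when $\hat\mu$ exceeds half of this bound. By Markov's inequality, both errors are at most $1/4$ once $n\ge\omega^{-4}e^{C'K}$ for a large enough constant $C'$.

**Lower bound.** Use the DAG of Case 1, which belongs to $\mathcal M(\omega,K)$ for every $\omega\le1/(2\sqrt K)$. Put $Y=\xi_0-W$. We compare the law of $(X,Y)$ with the product of its marginals, which belongs to the null after standardization.

Let $p_0$ be the density of $\xi_0$, and let $\phi_v$ be the centered normal density with variance $v=1/\mathrm{Var}(\zeta_0)=1+\delta$. Then
$$p_0\ge\phi_v/3,\qquad |p_0''(y)|\le C(1+y^2)\phi_v(y).$$
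Define
$$S_y(u)=\tfrac12\{p_0(y+u)+p_0(y-u)\}-p_0(y).$$
Given $X$, the variable $W$ is symmetric. The conditional and marginal densities of $Y$ therefore satisfy
$$p(y\mid x)-p(y)=E[S_y(W)\mid X=x]-ES_y(W).$$
By (5), the right side is at most $C3^{-m}E_0|S_y(W)|$ in modulus. Also $p(y)\ge c\phi_v(y)$, by (5) and $2mb^2\le1/4$.

A Gaussian integration gives
$$\int \frac{p_0''(y+u)^2}{\phi_v(y)}\,dy\le C(1+u^4)e^{u^2/v}.$$
Taylor's formula and Minkowski's inequality then yield
$$\Big\{\int\frac{(E_0|S_y(W)|)^2}{\phi_v(y)}\,dy\Big\}^{1/2}\le C\,E_0\big[W^2(1+W^2)e^{W^2/(2v)}\big]\le Cmb^2 .$$
The $\chi^2$ divergence of the joint law from the product law is thus at most
$$C9^{-m}m^2b^4\le\tfrac18\,\omega^4e^{-cK}.$$
For $n\le\omega^{-4}e^{cK}$, the divergence between the $n$-fold products is at most $e^{1/8}-1$. Their total variation distance is then below $1/2$, so no test has both errors at most $1/4$. ∎
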